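\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}

\begin{document}

\title[Gibbs measures with many parameters]{Gibbs Measures with Many Parameters: Optimal Normal Approximation of the Maximum Likelihood Estimator}
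\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62F12, 62E17, 60F05, 37A50, 37D35}
\keywords{Gibbs measure, maximum likelihood estimator, growing dimension, Wasserstein distance, likelihood ratio test}

\begin{abstract}
Let $n$ symbols be observed from a Gibbs measure with H\"older potential $f_0+\sum_{i=1}^d\theta_if_i$ on a mixing subshift of finite type. We prove that the standardized maximum likelihood estimator of $\theta$ can be coupled with a standard normal vector in $\R^d$ up to a Euclidean error of order $\zeta\sqrt{d/n}$. Here $\zeta$ is an explicit supremum norm of the standardized potentials, and the constant does not depend on $n$, $d$ or $f_1,\dots,f_d$. The bound is optimal in $\zeta$, $d$ and $n$ simultaneously. This corrects a limit theorem of Denker, Kesseb\"ohmer, Lopes and Lopes and extends it to finite samples and to models that grow with the sample. Applications concern likelihood ratio tests, Markov chains of growing order and spin interactions.
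\end{abstract}
\maketitle

\section{Introduction}\label{sec:1}

Gibbs measures for H\"older potentials are a standard model for symbolic time series with infinite memory, and their probabilistic theory is classical \cite{Bow,PP}. Their statistical theory is more recent. Ji \cite{Ji} constructed asymptotically efficient estimators for functionals of an unknown Gibbs measure. McGoff, Mukherjee, Nobel and Pillai \cite{MMNP} proved consistency of maximum likelihood for such systems observed with noise, and Bayesian consistency is treated in \cite{MMN}.

Denker, Kesseb\"ohmer, Lopes and Lopes \cite{DKLL} study the potentials
\[
F_t=f_0+\sum_{i=1}^dt_if_i,\qquad t\in\R^d,
\]
where $f_1,\dots,f_d$ are fixed and linearly independent as cohomology classes. Their main result, Theorem 2.8 of the arXiv version, says that the maximum likelihood estimator (MLE) $\hat\theta_n$ is consistent and efficient in a weak sense. It also asserts that $\sqrt n(\hat\theta_n-\theta)$ converges in law to $(NN^{\mathsf T}-\Sigma)^{-1}N$, where $N\sim\mathcal N(0,\Sigma)$ and $\Sigma$ is the asymptotic covariance matrix of $(f_1,\dots,f_d)$.

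This limit law needs to be corrected. For $F_t=t\1_{[1]}$ on the full $2$-shift, the Gibbs measure is Bernoulli with success probability $\e^t/(1+\e^t)$. The MLE is then the logit of the relative frequency and is asymptotically normal, whereas $N/(N^2-\Sigma)$ is not even integrable. The proof of \cite[Proposition 4.4]{DKLL} linearizes the gradient of the likelihood itself. But the $k$-th derivative of the likelihood, divided by the likelihood, has order $n^{k/2}$, so at distance $n^{-1/2}$ the discarded terms are as large as the retained ones. The correct limit is $\mathcal N(0,\Sigma^{-1})$.

For a fixed family this limit can be obtained by classical methods. Our subject is the size of the error and its dependence on the family. A process with infinite memory is usually fitted with more potentials as more data arrive, and a theorem for fixed $d$ does not say how many are allowed. We prove that
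\begin{equation}\label{eq:intro}
\mathsf d\bigl(\sqrt n\,\Sigma^{1/2}(\hat\theta_n-\theta),\,\mathcal N(0,I_d)\bigr)\le C\zeta\sqrt{d/n}.
\end{equation}
Here $\mathsf d$ is the transport distance for the Euclidean metric truncated at $1$, and $\zeta$ is the supremum norm of short ergodic sums of the standardized potentials. The constant depends only on the subshift, the H\"older exponent and the H\"older norm of the true potential. We also prove a matching lower bound. Both the eigenmeasure likelihood of \cite{DKLL} and the likelihood of the invariant measures are covered, and the maximum is taken over all of $\R^d$.

The closest earlier results concern independent data or fixed dimension. For independent samples from exponential families, Portnoy \cite{Po} proved normality of linear contrasts of the MLE when $d^2/n\to0$, under moment conditions. Finite sample expansions and Wasserstein bounds for the MLE were given by Spokoiny \cite{Sp} and by Anastasiou and Gaunt \cite{AG}. Herv\'e, Ledoux and Patilea \cite{HLP} obtained the rate $n^{-1/2}$ for scalar $M$-estimators of Markov chains. For normalized sums of i.i.d.\ isotropic vectors bounded by $\zeta$, Zhai \cite{Zh} identified $\zeta\sqrt{d/n}$ as the best possible Wasserstein rate and attained it up to a logarithm. The logarithm was reduced in \cite{EMZ} and is absent from the bound of Bonis \cite{Bon}. For ergodic sums in fixed dimension, the rate $n^{-1/2}$ in the Kantorovich metric is due to P\`ene \cite{Pe}. We know of no earlier bound like \eqref{eq:intro} for Gibbs measures.

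The proof has two main ingredients. The first is a central limit theorem for ergodic sums with the optimal dependence on the dimension (Theorem \ref{theo:clt}). It combines Gordin's martingale approximation \cite{Go}, Lindeberg's replacement method and an identity of Stein type. The second is a bound on the derivative of the Hessian of the pressure in Hilbert--Schmidt norm (Proposition \ref{prop:third}). In optimization this kind of property is called strong self-concordance \cite{LLV}. Together with It\^o's formula it saves a factor $\sqrt d$ over a direct Taylor estimate.

Section \ref{sec:2} states the results. Section \ref{sec:3} collects the facts on Gibbs measures that we need and proves the two ingredients. The main theorems are proved in Section \ref{sec:4}. Section \ref{sec:5} treats likelihood ratio tests, and Section \ref{sec:6} gives examples.

\section{Main results}\label{sec:2}

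\subsection{The model and the estimator}

Let $\Omega\subset\{1,\dots,a\}^{\mathbb N_0}$ be a topologically mixing subshift of finite type with shift $\sigma$, and fix $0<\rho<1$. Vectors, matrices and higher tensors all carry the Euclidean (Hilbert--Schmidt) norm $|\cdot|$. The operator norm of a matrix is $\|\cdot\|_{\rm op}$. For a function $G$ on $\Omega$ put $S_nG=\sum_{j<n}G\circ\sigma^j$ and
\begin{gather*}
\var_kG=\sup\{|G(x)-G(y)|:x_i=y_i\text{ for }i<k\},\\
\|G\|_\rho=\|G\|_\infty+\sup_{k\ge0}\rho^{-k}\var_kG.
\end{gather*}

Let $f_0,\dots,f_d$ be real functions of finite norm, $f=(f_1,\dots,f_d)$ and $F_t=f_0+\langle t,f\rangle$. Write $p(t)$ for the pressure of $F_t$. The transfer operator
\[
\cL_tG(x)=\sum_{\sigma y=x}\e^{F_t(y)}G(y)
\]
has an eigenprobability $\nu_t$ and an eigenfunction $\varphi_t>0$ for the eigenvalue $\e^{p(t)}$, normalized by $\nu_t(\varphi_t)=1$. The invariant Gibbs measure is $\mu_t=\varphi_t\nu_t$.

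As in \cite{DKLL}, we assume that no nontrivial linear combination of $f_1,\dots,f_d$ is cohomologous to a constant. Let $\theta$ be the true parameter. Then $\nabla p(\theta)=\mu_\theta(f)$, and
\[
\Sigma=\nabla^2p(\theta)=\lim_{n\to\infty}\tfrac1n\operatorname{Cov}_{\mu_\theta}(S_nf)
\]
is positive definite \cite[Chapter 4]{PP}. The sample $\X_n$ consists of the first $n$ symbols of a point with law $\P$, where $\P$ is either $\nu_\theta$ or $\mu_\theta$.

\begin{definition}
Let $(\pi_t)$ be one of the two families $(\nu_t)$ and $(\mu_t)$. The \emph{maximum likelihood estimator} $\hat\theta_n$ is the maximizer of $t\mapsto\pi_t([\X_n])$ over $\R^d$. If there is no unique maximizer, we put $\hat\theta_n=0$.
\end{definition}

\begin{definition}\label{def:zeta}
Let $f^\circ=\Sigma^{-1/2}(f-\mu_\theta(f))$, $H=3+\|f^\circ\|_\rho$ and $K=\lceil\log H\rceil$. The \emph{size} of the family at $\theta$ is
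\[
\zeta=\max_{1\le k\le K}\|S_kf^\circ\|_\infty .
\]
\end{definition}

The size does not change under linear reparametrization, and
\[
\|f^\circ\|_\infty\le\zeta\le K\|f^\circ\|_\infty .
\]
Thus the H\"older norm of $f^\circ$ enters at most through its logarithm.

\subsection{Distribution of the MLE}

Throughout, $Z$ is a standard normal vector in $\R^d$ and
\[
U_n=\sqrt n\,\Sigma^{1/2}(\hat\theta_n-\theta),\qquad T_n=n^{-1/2}S_nf^\circ,\qquad \eps=\zeta\sqrt{d/n}.
\]
We write $\mathsf d(X,Y)=\inf\E\min\{1,|X-Y|\}$, where the infimum runs over all couplings.

\begin{theorem}\label{theo:main}
For every $b>0$ there are $C,c,\eps_0>0$, depending only on $\Omega$, $\rho$ and $b$, with the following property. Consider any family as above with $\|F_\theta\|_\rho\le b$, and any $n$ with $\eps\le\eps_0$. Then there is an event $\cE$ with $\P(\cE^c)\le C\e^{-cn/\zeta^2}$ such that:
\begin{enumerate}
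\item On $\cE$ the likelihood has a unique maximizer in $\R^d$. Moreover,
\[
\P(|U_n|>y)\le C\e^{-cy^2}\qquad\text{for } C\sqrt d\le y\le\sqrt n/\zeta .
\]
\item $\E\bigl[|U_n-T_n|\,\1_\cE\bigr]\le C\eps$.
\item On an extension of the probability space, $Z$ can be chosen so that
\[
\E\bigl[|U_n-Z|\,\1_\cE\bigr]\le C\eps .
\]
\item The estimator is efficient. More precisely, if $I_n$ is the Fisher information of $\X_n$ in the family $(\pi_t)$ at $\theta$, then
\[
\Bigl|\frac1d\,\E\bigl[|U_n|^2\1_\cE\bigr]-1\Bigr|\le\frac{C\zeta}{\sqrt n},\qquad
\Bigl\|\frac1n\Sigma^{-1/2}I_n\Sigma^{-1/2}-I\Bigr\|_{\rm op}\le\frac{C\zeta^2}{n}.
\]
\end{enumerate}
In particular, $\mathsf d(U_n,Z)\le C\zeta\sqrt{d/n}$ for all $n\ge1$.
\end{theorem}

Part (4) says that the quadratic risk on $\cE$ equals the Cram\'er--Rao bound up to a factor $1+O(\zeta/\sqrt n)$. The family and the true parameter may change with $n$. The whole vector $U_n$ is asymptotically normal as soon as $\|F_\theta\|_\rho$ stays bounded and $\zeta^2d/n\to0$.

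\begin{corollary}\label{cor:fixed}
For a fixed family, $\hat\theta_n\to\theta$ almost surely. The law of $\sqrt n(\hat\theta_n-\theta)$ is within $\mathsf d$-distance $O(n^{-1/2})$ of $\mathcal N(0,\Sigma^{-1})$, uniformly for $\theta$ in compact sets.
\end{corollary}

\begin{remark}
The estimator of \cite{DKLL} maximizes over those $t$ in an open set $\Theta\ni\theta$ for which $|t|_\infty\le1/\eta_n$ and each $\mu_t(f_i)$ is within $\eta_n^2$ of its sample average. At $t=\hat\theta_n$ these differences are $O_\P(n^{-1/2})$. So if $\eta_n\to0$ and $\sqrt n\,\eta_n^2\to\infty$, that estimator equals $\hat\theta_n$ with probability tending to one, and it has the same normal limit.
\end{remark}

\subsection{Optimality}

\begin{theorem}\label{theo:lower}
Let $\Omega$ be the full $2$-shift, $f_0=0$ and $\theta=0$. There are $c,C>0$, depending only on $\rho$, with the following property. For all positive integers $k$ and $d\le2^k/(32k)$ there is a $d$-dimensional family with $c2^{k/2}\le\zeta\le C2^{k/2}$ and
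\[
\mathsf d(U_n,Z)\ge c\min\bigl\{1,\zeta\sqrt{d/n}\bigr\}\qquad\text{for all }n\ge2^k .
\]
\end{theorem}

By Lemma \ref{lem:mart} below, every family satisfies $d\log\zeta\le C\zeta^2$. Up to constants, these examples therefore cover all possible pairs $(\zeta,d)$. For them, with $n\ge2^k$, the condition $\zeta^2d/n\to0$ is necessary and sufficient for $\mathsf d(U_n,Z)\to0$. We do not claim that the bound is attained by every individual family.

\section{Preliminaries}\label{sec:3}

From now on $C$, $c$ and the constants in $O(\cdot)$ depend only on $\Omega$, $\rho$ and $b$. We replace $t$ by $\Sigma^{1/2}(t-\theta)$, $f$ by $f^\circ$ and $f_0$ by $F_\theta-p(\theta)$. This changes each potential only by an additive constant. We may therefore assume
\[
\theta=0,\qquad f=f^\circ,\qquad p(0)=0,\qquad\nabla p(0)=0,\qquad\nabla^2p(0)=I .
\]
We write $\mu,\nu,\varphi$ for $\mu_0,\nu_0,\varphi_0$. In this section $\E$ and $\|\cdot\|_2$ refer to $\mu$. The contraction of a tensor $A$ with a tensor $B$ of lower or equal order is written $A[B]$, so that $|A[B]|\le|A||B|$.

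\subsection{Gibbs measures}

Let $\cP G=\varphi^{-1}\cL_0(\varphi G)$. Then $(\cP^jG)\circ\sigma^j$ is the conditional expectation of $G$ given the coordinates from $j$ on. Let $\cF_n$ be generated by the first $n$ coordinates, and let $[x]_n$ be the $n$-cylinder containing $x$.

We use the Ruelle--Perron--Frobenius theorem in the following form. See \cite[Chapter 1]{Bow} and \cite[Chapter 2]{PP}, and \cite{St} for the dependence of the constants on the potential. There is $\gamma\in[\rho,1)$, depending only on $\Omega,\rho,b$, such that
\begin{gather}
\|\varphi\|_\rho+\|1/\varphi\|_\rho\le C,\qquad c\le\nu([x]_n)\,\e^{-S_nf_0(x)}\le C,\label{eq:gibbs}\\
\|\cP^jG-\mu(G)\|_\rho\le C\gamma^j\|G\|_\rho,\label{eq:gap}\\
\var_k\cP^jG\le\var_{k+j}G+C\rho^k\|G\|_\infty,\label{eq:LY}\\
|\mu(A\cap\sigma^{-n-j}B)-\mu(A)\mu(B)|\le C\gamma^j\mu(A)\mu(B)\label{eq:psi}
\end{gather}
for $A\in\cF_n$ and Borel sets $B$. Testing against unit vectors shows that \eqref{eq:gap} and \eqref{eq:LY} hold for tensor-valued $G$, with constants independent of the dimension.

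We work with blocks of length $L=2C_0K$. The integer constant $C_0\ge8$ is chosen so large that
\begin{equation}\label{eq:L}
\gamma^{L/2}\le H^{-20},\qquad\sum_{j>L}\|\cP^jf\|_\infty\le1 .
\end{equation}

\begin{lemma}\label{lem:mart}
Let $\chi=\sum_{j\ge1}\cP^jf$ and $m=f+\chi-\chi\circ\sigma$. Then $\cP m=0$ and $\E[(m\circ\sigma^i)\otimes(m\circ\sigma^j)]=\delta_{ij}I$. For $g\in\{f,m\}$ and all $n,j\ge0$,
\begin{enumerate}
\item $Ld\le C\zeta^2$ and $c\le\zeta\le H^2$;
\item $\|S_nf-S_nm\|_\infty\le C\zeta$ and $\|S_ng\|_\infty\le C\zeta(1+n/L)$;
\item $\var_{n+j}S_ng\le CH\rho^j$ and $\var_nS_ng\le C\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:gap} we have $\|m\|_\rho\le CH$, and $\cP m=\cP f+\cP\chi-\chi=0$. Hence the $m\circ\sigma^j$ are orthogonal, and their covariance is the asymptotic covariance $I$ of $f$.

Since $\sum_{j=1}^L\cP^jf=\cP^LS_Lf$ and $\|S_Lf\|_\infty\le2C_0\zeta$, we get $\|\chi\|_\infty\le2C_0\zeta+1$. Therefore
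\[
4\le\sqrt{Ld}=\|S_Lm\|_2\le6C_0\zeta+2 .
\]
Together with $\zeta\le KH$ this gives (1). Part (2) follows by cutting $S_nf$ into pieces of length at most $K$. The first bound in (3) is a geometric series. For the second, apply (2) to the last $\min\{n,L\}$ terms and the first bound to the others.
\end{proof}

The norms
\[
\|G\|_{(j)}=\|G\|_\infty+\sup_{k\ge0}\rho^{-k}\var_{j+k}G
\]
are complete, submultiplicative and nonincreasing in $j$, and $\|\cdot\|_{(0)}=\|\cdot\|_\rho$. Put $\cQ=\cP^L$. From \eqref{eq:LY} and then \eqref{eq:gap} we obtain, for $i\ge1$,
\begin{equation}\label{eq:Q}
\|\cQ G\|_{(j)}\le C\|G\|_{(j+L)},\qquad\|\cQ^iG-\mu(G)\|_\rho\le C\gamma^{(i-1)L}\|G\|_{(L)} .
\end{equation}

\subsection{Perturbation theory}

We need estimates for $|t|\le c/\zeta$. In this range the H\"older norm of $\langle t,f\rangle$ may be large, so we perturb the block operator $\cQ$ in the norm $\|\cdot\|_{(L)}$. Define $r_n$ by
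\begin{equation}\label{eq:lik}
\log\frac{\pi_t([x]_n)}{\pi_0([x]_n)}=\langle t,S_nf(x)\rangle-np(t)+r_n(t,x).
\end{equation}

\begin{lemma}\label{lem:pert}
There is a constant $c_0>0$ such that the following hold for all $n$ and $x$ and for both choices of $(\pi_t)$.
\begin{enumerate}
\item If $|t|\le c_0/\zeta$, then $|r_n|\le C\zeta|t|$, $|\nabla_tr_n|\le C\zeta$ and $\|\nabla_t^2r_n\|_{\rm op}\le C\zeta^2$.
\item If $|t|\le c_0/\zeta$, $A\in\cF_n$, $B$ is a Borel set and $i\ge1$, then
\[
|\mu_t(A\cap\sigma^{-n-iL}B)-\mu_t(A)\mu_t(B)|\le C2^{-i}\mu_t(A)\mu_t(B).
\]
\item For all $t\in\R^d$ we have $r_n\le C(1+\zeta|t|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z\in\mathbb C^d$ let $\cQ_zG=\cQ(\e^{\langle z,S_Lf\rangle}G)$, with the bilinear pairing. Lemma \ref{lem:mart} and \eqref{eq:L} give $\|S_Lf\|_{(2L)}\le C\zeta$. By \eqref{eq:Q}, the operator $\cQ_z-\cQ$ has norm at most $C\zeta|z|$ with respect to $\|\cdot\|_{(L)}$, provided $\zeta|z|\le1$. Also by \eqref{eq:Q}, the resolvent of $\cQ$ is bounded by $C$ on $\{|\lambda|\ge\frac14,\ |\lambda-1|\ge\frac14\}$.

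Expand the resolvent of $\cQ_z$ in a Neumann series and integrate over the two boundary circles. For $|z|\le c/\zeta$ this gives a holomorphic eigenvalue $\lambda_z$ and a holomorphic rank one projection $\Pi_z$ with
\begin{equation}\label{eq:spec}
\lambda_z^{-i}\cQ_z^i=\Pi_z+O(2^{-i}),\qquad\Pi_z=\Pi_0+O(\zeta|z|).
\end{equation}
For real $t$ we have $\cQ_tG=\varphi^{-1}\cL_t^L(\varphi G)$. Hence $\lambda_t=\e^{Lp(t)}$ and $\Pi_tG=\nu_t(\varphi G)\,\varphi_t/\varphi$. The formulas
\[
\varphi_z=\varphi\,\Pi_z(1/\varphi),\qquad\nu_z(G)=\frac{\mu(\Pi_z(G/\varphi))}{\mu(\Pi_z(1/\varphi))}
\]
therefore extend $\varphi_t$ and $\nu_t$ holomorphically. After decreasing $c$,
\[
\|\varphi_z-\varphi\|_{(L)}\le C\zeta|z|,\qquad|\nu_z(G)-\nu(G)|\le C\zeta|z|\,\|G\|_{(L)} .
\]

(1) Let $w=x_0\dots x_{n-1}$. Put $\phi_z=1$ if $\pi_t=\nu_t$, and $\phi_z=\varphi_z$ if $\pi_t=\mu_t$. Define
\[
G_z(y)=\frac{\phi_z(wy)}{\pi_0([w])}\exp\bigl(S_nf_0(wy)+\langle z,S_nf(wy)-S_nf(x)\rangle\bigr)
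\]
if $wy\in\Omega$, and $G_z(y)=0$ otherwise. The eigenmeasure equation gives $\e^{r_n(t,x)}=\nu_t(G_t)$. By \eqref{eq:gibbs} and Lemma \ref{lem:mart}(3),
\[
\|G_0\|_{(L)}\le C,\qquad\|G_z-G_0\|_{(L)}\le C\zeta|z| .
\]
So $\nu_z(G_z)=1+O(\zeta|z|)$, and $r_n$ extends to a holomorphic function of size $O(\zeta|z|)$ on a ball of radius $c/\zeta$. Cauchy's estimates along complex lines give (1) on a smaller ball.

(2) Take $\phi_t=\varphi_t$. The function $G=\e^{-np(t)}\cL_t^n(\1_{[w]}\varphi_t)$ is a multiple of $G_t$, so $\|G\|_{(L)}\le C\nu_t(G)=C\mu_t([w])$. By \eqref{eq:spec},
\begin{align*}
\mu_t([w]\cap\sigma^{-n-iL}B)&=\int_B\e^{-iLp(t)}\cL_t^{iL}G\dd\nu_t\\
&=\mu_t([w])\bigl(\mu_t(B)+O(2^{-i})\nu_t(B)\bigr).
\end{align*}
Now use $\varphi_t\ge c$ and sum over the cylinders in $A$.

(3) The quantities $\|F_t\|_\infty$, $|p(t)|$ and $\sup_n\var_nS_nF_t$ are at most $v=C(1+\zeta|t|)$. The eigenmeasure equation gives
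\[
\nu_t([x]_n)\le\e^{S_nF_t(x)-np(t)+v}.
\]
Applied with a number of steps for which the transition matrix has a positive power, it also shows that each $1$-cylinder has $\nu_t$-measure at least $\e^{-Cv}$. The function $\varphi_t=\lim_j\e^{-jp(t)}\cL_t^j1$ has integral $1$ and varies by at most a factor $\e^v$ on each $1$-cylinder. Hence $\varphi_t\le\e^{Cv}$. Together with the lower bounds in \eqref{eq:gibbs}, this proves (3).
\end{proof}

\begin{proposition}\label{prop:third}
For $|t|\le c_0/\zeta$, every vector $v$ and every matrix $A$,
\[
|\nabla^3p(t)[A\otimes v]|\le C\zeta\,|A|\,|v| .
\]
Equivalently, $|\nabla^3p(t)[v]|\le C\zeta|v|$ and $|\nabla^3p(t)[A]|\le C\zeta|A|$.
\end{proposition}

\begin{proof}
Assume $|A|=|v|=1$. Let $Y=S_Lm-\mu_t(S_Lm)$ and $Y_j=Y\circ\sigma^{jL}$. By \eqref{eq:lik}, Lemma \ref{lem:pert}(1) and $p\ge0$, we have $\mu_t\le C\mu$ on $\cF_{2L}$. The function $S_Lm$ is within $CH\rho^L\le C$ of an $\cF_{2L}$-measurable one, and under $\mu$ it is centered with covariance $LI$. Consequently
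\begin{equation}\label{eq:Yt}
|Y|\le C\zeta,\qquad\int Y\otimes Y\dd\mu_t\le CL\,I .
\end{equation}

By analytic perturbation theory at $t$, the functions $n^{-1}\log\int\e^{\langle z,S_nm\rangle}\dd\mu_t$ converge to $p(t+z)-p(t)$ uniformly in a complex neighborhood of $0$. Taking third derivatives gives
\[
\nabla^3p(t)[A\otimes v]=\lim_{N\to\infty}\frac1{NL}\sum_{0\le i,j,k<N}J_{ijk},\qquad
J_{ijk}=\int\langle Y_i,AY_j\rangle\langle v,Y_k\rangle\dd\mu_t .
\]
The integrand is bounded in modulus by $C\zeta|AY_j||\langle v,Y_k\rangle|$. By \eqref{eq:Yt} and Cauchy--Schwarz, this bound has expectation at most $C\zeta L$ under \emph{any} coupling of the three vectors.

Put $i,j,k$ in increasing order and let $g$ be the larger of the two gaps. Suppose $g\ge4$ and let $l=\lceil g/2\rceil$. Replace $Y$ by its $\mu_t$-conditional expectation given $\cF_{lL}$. This keeps $Y$ centered, preserves \eqref{eq:Yt}, and changes $J_{ijk}$ by at most $C\zeta^2H\rho^{(l-1)L}\le C2^{-l}$.

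By Lemma \ref{lem:pert}(2), the groups of vectors on the two sides of the gap now have a joint law with density $1+O(2^{-(g-l)})$ with respect to the product of their laws. Under the product law the integrand has mean zero, because one group is a single centered vector. Thus $|J_{ijk}|\le C\zeta L2^{-g/2}$, and this also holds for $g\le3$. There are $O(N(g+1))$ triples with a given $g$, so summation finishes the proof.
\end{proof}

\subsection{Multivariate normal approximation of ergodic sums}

\begin{theorem}\label{theo:clt}
For every $n\ge1$ and every $1$-Lipschitz function $h:\R^d\to\R$,
\[
\Bigl|\int h(S_nf)\dd\mu-\E h(\sqrt nZ)\Bigr|\le C\zeta\sqrt d .
\]
The same holds with $\nu$ in place of $\mu$.
\end{theorem}

We begin with three standard inequalities, none of which depends on the dimension. For a random tensor $G$ and a random vector $X$, Bessel's inequality reads
\begin{equation}\label{eq:bessel}
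|\E[G\otimes X]|\le\|G\|_2\sup_{|e|=1}\|\langle X,e\rangle\|_2 .
\end{equation}
For a function $G$ on $\R^d$ put $G_s(x)=\E G(x+\sqrt sZ)$. Then $\nabla G_s(x)=s^{-1/2}\E[G(x+\sqrt sZ)\otimes Z]$. Start from $|\nabla h|\le1$, split the smoothing into equal steps, and apply \eqref{eq:bessel} in each step. This gives
\begin{equation}\label{eq:der}
|\nabla^jh_s|\le Cs^{-(j-1)/2}\qquad(1\le j\le5).
\end{equation}
Finally, shifting the Gaussian density and applying Cauchy--Schwarz gives the Harnack inequality
\begin{equation}\label{eq:harnack}
|G_s(x+y)|^2\le\e^{|y|^2/s}\,(|G|^2)_s(x).
\end{equation}

For the next three lemmas, fix $n$ and an integer $k\ge1$, and let $\ell=kL$ and $M=S_nm$. For $i\in\mathbb Z$ let $Y_i$ be the sum of the $m\circ\sigma^j$ with $i\ell\le j<(i+1)\ell$ and $0\le j<n$. Put $W_i=Y_{i-1}+Y_i+Y_{i+1}$. The $Y_i$ are centered and orthogonal, with $|Y_i|\le Ck\zeta$ and $\E[Y_i\otimes Y_i]\le\ell I$. Mixing errors will be controlled by
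\begin{equation}\label{eq:tiny}
(k\zeta)^4H\gamma^{\ell/2}\le k^4H^{9-20k}\le CH^{-10k}.
\end{equation}

\begin{lemma}\label{lem:dec}
Let $\Psi(y,x)$ be tensor-valued, bounded by $1$ and $1$-Lipschitz on $\{|y|\le\|Y_i\|_\infty\}\times\R^d$. Let $Y_i'$ be an independent copy of $Y_i$. Then
\[
|\E\Psi(Y_i,M-W_i)-\E\Psi(Y_i',M-W_i)|\le CH\gamma^{\ell/2}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:mart}(3), the sum $\sum_{j\le i-2}Y_j$ is within $CH\rho^{\ell/2}$ of a function of the coordinates below $(i-\frac12)\ell$. Likewise, $Y_i$ is within $CH\rho^{\ell/2}$ of a function of the coordinates in $[i\ell,(i+\frac32)\ell)$ with no larger supremum norm. The sum $\sum_{j\ge i+2}Y_j$ depends only on the coordinates from $(i+2)\ell$ on. By \eqref{eq:psi}, the joint law of these three groups of coordinates is within $C\gamma^{\ell/2}$ of the product law in total variation.
\end{proof}

The next lemma says that contracting a derivative with $Y_i$ costs only $\sqrt\ell$, although $|Y_i|$ has mean square up to $\ell d$ and the point of evaluation depends on $Y_i$.

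\begin{lemma}\label{lem:key}
Suppose $k^2\zeta^2\le4s$. For every random vector $\delta$ with $|\delta|\le3\max_j\|Y_j\|_\infty$,
\[
\bigl\|\nabla^4h_s(M+\delta)[Y_i]\bigr\|_2\le C\sqrt\ell\,s^{-3/2}.
\]
\end{lemma}

\begin{proof}
Let $G=\nabla^4h_{s/2}$ and $\Psi(y,x)=(|G[y]|^2)_{s/2}(x)$. Since $|W_i+\delta|^2\le Cs$, inequality \eqref{eq:harnack} gives
\[
|\nabla^4h_s(M+\delta)[Y_i]|^2\le C\,\Psi(Y_i,M-W_i).
\]
With $Y_i'$ in place of $Y_i$, the expectation of $\Psi$ is at most $\ell\sup|G|^2\le C\ell s^{-3}$. By \eqref{eq:der}, the supremum and the Lipschitz constant of $\Psi$ on the relevant set are at most $C(k\zeta)^2s^{-3}$. By Lemma \ref{lem:dec} and \eqref{eq:tiny}, replacing $Y_i$ by $Y_i'$ therefore costs at most $Cs^{-3}$.
\end{proof}

The pointwise bound $|\nabla^3h_s|\le C/s$ would produce a logarithm in Theorem \ref{theo:clt}. The expectation is smaller.

\begin{lemma}\label{lem:stein}
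For $s\ge\zeta^2$ and $n\ge1$,
\[
|\E\nabla^3h_s(S_nm)|\le C\bigl((ns)^{-1/2}+\zeta^{3/4}s^{-11/8}\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:der} we may assume $n\ge s$. Choose $k=\lceil(s/\zeta^2)^{1/8}\rceil$. Then $k^2\zeta^2\le4s$ and $H^{-10k}\le C/s$. Also $\ell\le Ck\zeta^2\le Cn$, so at most $Cn/\ell$ blocks are nonempty.

Let $B=\nabla^2h_s$. Taylor's formula and Lemma \ref{lem:key} give
\[
B(M)=B(M-W_i)+\nabla B(M)[W_i]+R_i,\qquad\|R_i\|_2\le Ck\zeta\sqrt\ell\,s^{-3/2}.
\]
Tensor this with $Y_i$, take expectations and sum over $i$. With the centered random matrix $\Xi=\sum_iW_i\otimes Y_i-nI$ we obtain
\begin{multline}\label{eq:stein}
n\,\E\nabla B(M)=\E[B(M)\otimes M]-\E[\nabla B(M)\,\Xi]\\
-\sum_i\E[B(M-W_i)\otimes Y_i]-\sum_i\E[R_i\otimes Y_i].
\end{multline}
In $\nabla B(M)\,\Xi$, the differentiation index is contracted with the first index of $\Xi$.

By \eqref{eq:bessel}, the first term on the right has norm at most $C\sqrt{n/s}$, and the last sum has norm at most $Cnk\zeta s^{-3/2}$. By Lemma \ref{lem:dec} and \eqref{eq:tiny}, each term of the other sum has norm at most $CH^{-10k}s^{-1/2}\le Cs^{-3/2}$.

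For the second term, testing against a unit tensor and using Cauchy--Schwarz gives
\[
|\E[\nabla B(M)\,\Xi]|\le\sup|\nabla B|\,\sup_{|e|=1}\|\Xi e\|_2 .
\]
Here $\Xi e=\sum_i(\xi_i-\E\xi_i)$ with $\xi_i=\langle Y_i,e\rangle W_i$, and $\E|\xi_i|^2\le Ck^2\zeta^2\ell$. For $j\ge i+4$, approximate $\xi_i$ as in Lemma \ref{lem:dec}, using half of the gap of length $(j-i-3)\ell$, and apply \eqref{eq:psi} across the other half. This yields
\[
|\E\langle\xi_i-\E\xi_i,\xi_j-\E\xi_j\rangle|\le C(k\zeta)^4H\gamma^{(j-i-3)\ell/2}.
\]
By \eqref{eq:tiny}, the sum of these bounds over $j$ is at most $C$. Hence $\|\Xi e\|_2^2\le Cnk^2\zeta^2\le Cns$, and the second term has norm at most $C\sqrt{n/s}$. Dividing \eqref{eq:stein} by $n$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:clt}]
By Lemma \ref{lem:mart}, at a cost $O(\zeta)$ we may replace $f$ by $m$ and assume $n=NL$. Let $Y=S_Lm$. For a function on $\Omega$, a subscript $j$ now denotes composition with $\sigma^{jL}$. Put $M_j=\sum_{i=j}^{N-1}Y_i$, so that $M_j=0$ for $j\ge N$.

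\emph{Step 1: a corrector for the conditional covariance.} We have $\cQ Y=0$, $\|Y\|_{(L)}\le CH^2$ and $\|Y\otimes Y\|_2\le C\zeta\sqrt{Ld}$. Define
\[
\Gamma=\sum_{i\ge1}\cQ^i(Y\otimes Y-LI),\qquad\beta=\tfrac16Y\otimes Y+\tfrac12\Gamma,\qquad\tau=\beta\otimes Y .
\]
Then $\cQ(Y\otimes Y+\Gamma)=LI+\Gamma$. The operator $\cQ$ contracts $L^2$, and by \eqref{eq:Q} and \eqref{eq:L} the terms of $\Gamma$ with $i\ge2$ add up to $O(1)$. Also $\|\Gamma\|_\rho\le CH^4$. Using \eqref{eq:bessel} for the last bound, we get
\begin{equation}\label{eq:tau}
\|\Gamma\|_2+\|\beta\|_2\le C\zeta\sqrt{Ld},\qquad\|\tau\|_{(L)}\le CH^6,\qquad|\E\tau|\le CL\zeta\sqrt d .
\end{equation}

For $0\le j\le N$ put
\[
s_j=\zeta^2+jL,\qquad\eta_j=L\zeta^2\sqrt d\,s_j^{-3/2},\qquad
\Phi_j=h_{s_j}(M_j)+\tfrac12\nabla^2h_{s_j}(M_j)[\Gamma_j].
\]
Since $L\le C\zeta^2$, we have $\sum_j\eta_j\le C\zeta\sqrt d$. By \eqref{eq:der} and \eqref{eq:tau},
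\[
|\E\Phi_0-\E h(M_0)|+|\E\Phi_N-\E h(\sqrt nZ)|\le C\zeta\sqrt d .
\]
It remains to bound $\E\Phi_0-\E\Phi_N$.

\emph{Step 2: removing one block.} Fix $j<N$ and write $s=s_j$. Expanding around $M_{j+1}$ gives
\[
\Phi_j=h_s+\nabla h_s[Y_j]+\tfrac12\nabla^2h_s[Y_j\otimes Y_j+\Gamma_j]+\nabla^3h_s[\tau_j]+R,
\]
where $h_s$ and its derivatives are evaluated at $M_{j+1}$, and
\[
|R|\le|Y_j|\bigl(|Y_j|^2+|\Gamma_j|\bigr)\int_0^1\bigl|\nabla^4h_s(M_{j+1}+\lambda Y_j)[Y_j]\bigr|\dd\lambda .
\]
By stationarity, Lemma \ref{lem:key} applies to $M_j$ with $k=1$. Cauchy--Schwarz then gives $\E|R|\le C\eta_j$.

Condition on the coordinates from $(j+1)L$ on. The linear term vanishes, and $Y_j\otimes Y_j+\Gamma_j$ becomes $LI+\Gamma_{j+1}$. The heat equation and \eqref{eq:der} give
\[
\bigl|h_{s+L}-h_s-\tfrac L2\Delta h_s\bigr|\le CL^2d\,s^{-3/2},\qquad
|\nabla^2h_{s+L}-\nabla^2h_s|\le CL\sqrt d\,s^{-3/2}.
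\]
Since $Ld\le C\zeta^2$ and $\E|\Gamma|\le C\zeta^2$, we conclude that
\[
\E\Phi_j-\E\Phi_{j+1}=\E\bigl(\nabla^3h_s(M_{j+1})[\tau_j]\bigr)+O(\eta_j).
\]

\emph{Step 3: decoupling the cubic term.} Replacing $M_{j+1}$ by $M_{j+2}$ changes the last integrand by at most
\[
C\zeta\,|\beta_j|\int_0^1\bigl|\nabla^4h_s\bigl(\lambda M_{j+1}+(1-\lambda)M_{j+2}\bigr)[Y_j]\bigr|\dd\lambda .
\]
By Lemma \ref{lem:key}, this has expectation $O(\eta_j)$. Next, $M_i=0$ for large $i$, so telescoping and conditioning give
\begin{multline*}
\E\bigl(\nabla^3h_s(M_{j+2})[\tau_j-\E\tau]\bigr)\\
=\sum_{i\ge2}\E\Bigl(\bigl(\nabla^3h_s(M_{j+i})-\nabla^3h_s(M_{j+i+1})\bigr)\bigl[(\cQ^i\tau)_{j+i}-\E\tau\bigr]\Bigr).
\end{multline*}
By \eqref{eq:Q}, the right side has modulus at most $C\zeta s^{-3/2}H^6\gamma^L\le C\eta_j$. Summing over $j$ and using \eqref{eq:tau}, we obtain
\[
|\E\Phi_0-\E\Phi_N|\le C\zeta\sqrt d\,\Bigl(1+\sum_{j<N}L\,\bigl|\E\nabla^3h_{s_j}(M_{j+2})\bigr|\Bigr).
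\]
Note that $s_j\ge c(j+1)L$. The last two terms of the sum are $O(1)$ by \eqref{eq:der}. By Lemma \ref{lem:stein}, the others add up to at most
\[
C\sum_{j=0}^{N-3}\frac1{\sqrt{(N-j-2)(j+1)}}+C\zeta^{3/4}\sum_{j\ge0}L\,s_j^{-11/8}\le C .
\]
This proves the theorem for $\mu$.

\emph{Step 4: the eigenmeasure.} The measure $\nu\circ\sigma^{-j}$ has $\mu$-density $\cP^j(1/\varphi)=1+O(\gamma^j)$. Removing the terms of $S_nf$ one at a time, we get for every continuous $g:\R^d\to\R$
\begin{equation}\label{eq:numu}
\Bigl|\int g(S_nf)\dd(\nu-\mu)\Bigr|\le C\sum_{j<n}\gamma^j\,\E\bigl|g(S_{n-j}f)-g(S_{n-j-1}f\circ\sigma)\bigr| .
\end{equation}
For $g=h$ the right side is at most $C\zeta$.
\end{proof}

\section{Proofs of the main theorems}\label{sec:4}

Expectations now refer to $\P$. Put
\[
\kappa=\zeta/\sqrt n,\qquad q(u)=np(u/\sqrt n),\qquad D=c_1/\kappa,
\]
so that $\eps=\kappa\sqrt d$. By Proposition \ref{prop:third}, we can fix the constant $c_1\le c_0$ so that, for $|u|\le D$,
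\begin{equation}\label{eq:q}
|\nabla^3q(u)[A]|\le C\kappa|A|,\qquad|\nabla^2q(u)-I|\le C\kappa|u|\le\tfrac14 .
\end{equation}
We then take $\eps_0$ small. This makes $\kappa$ small and $D/\sqrt d\ge c_1/\eps_0$ large. By \eqref{eq:lik}, the log-likelihood ratio at $t=u/\sqrt n$ is
\[
\Lambda(u)=\langle u,T_n\rangle-q(u)+r_n(u/\sqrt n,\cdot).
\]
Define $\cE=\{|T_n|\le D/8\}$.

For $|y|\le D/2$, the map $u\mapsto y+u-\nabla q(u)$ is a contraction from the ball of radius $D$ into the ball of radius $3D/4$. Its fixed point $V(y)$ solves $\nabla q(V(y))=y$. It depends smoothly on $y$ and satisfies $|V(y)|\le\frac43|y|$. For $y\in\R^d$ let $\bar y$ be the nearest point of the closed ball of radius $D/2$, and put
\[
\omega(y)=|V(\bar y)-\bar y| .
\]

\begin{lemma}\label{lem:tail}
There is a constant $C_1$ such that $\P(|T_n|>y)\le C\e^{-cy\min\{y,D\}}$ for $y\ge C_1\sqrt d$. In particular, $\E[(1+|T_n|^2)\1_{\cE^c}]\le C\e^{-cn/\zeta^2}$.
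\end{lemma}

\begin{proof}
A likelihood ratio has mean one. So Lemma \ref{lem:pert}(1), applied to the family containing $\P$, gives
\[
\E\e^{\langle u,T_n\rangle}\le C\e^{q(u)}\le C\e^{|u|^2}\qquad(|u|\le D).
\]
The unit sphere has a $\frac12$-net with at most $5^d$ points. If $|T_n|>y$, then $\langle e,T_n\rangle>y/2$ for some point $e$ of the net. Markov's inequality with $u=\min\{y/4,D\}\,e$ gives
\[
\P(|T_n|>y)\le C5^d\exp\bigl(-y\min\{y,4D\}/16\bigr).
\]
Both assertions follow, because $D/\sqrt d$ is large.
\end{proof}

\begin{lemma}\label{lem:loc}
On $\cE$ the function $\Lambda$ has a unique maximizer $U_n$ in $\R^d$. It satisfies $|U_n|<D$ and $|U_n-V(T_n)|\le C\kappa$.
\end{lemma}

\begin{proof}
By \eqref{eq:q} and convexity, $q(u)\ge\frac38D|u|$ for $|u|\ge D$. For such $u$, Lemma \ref{lem:pert}(3) gives
\[
\Lambda(u)\le|u|(-D/4+C\kappa)<0=\Lambda(0).
\]
On the ball $|u|\le D$, the function $\Lambda$ is strictly concave by \eqref{eq:q} and Lemma \ref{lem:pert}(1). So it has a unique global maximizer, which lies in the interior of that ball. The gradient vanishes there, which means $|\nabla q(U_n)-T_n|\le C\kappa$. The claim follows since $\nabla^2q\ge\frac34I$ on the ball.
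\end{proof}

\begin{lemma}\label{lem:ito}
We have $\omega(y)\le C\kappa|y|^2$, and $\E\,\omega(\lambda T_n)\le C\eps$ for $0\le\lambda\le1$.
\end{lemma}

\begin{proof}
For $|y|\le D/2$ let $R(y)=V(y)-y$ and $J=\nabla^2q(V(y))^{-1}$. Differentiating $\nabla q(V(y))=y$ twice gives
\[
\nabla R=J-I,\qquad\Delta R=-J\,\nabla^3q(V(y))[J^2].
\]
Since $|J^2|\le2\sqrt d$, the bounds \eqref{eq:q} yield
\[
|\nabla R(y)|\le\min\{C\kappa|y|,\tfrac13\},\qquad|\Delta R(y)|\le C\kappa\sqrt d .
\]
As $R(0)=0$, the first assertion follows. Moreover, $\omega$ is $1$-Lipschitz and bounded by $D$.

Let $B$ be a standard Brownian motion in $\R^d$, and let $\tau$ be its exit time from the ball of radius $D/2$. For $s\le1$, It\^o's formula gives
\[
\E|R(B_{s\wedge\tau})|\le\Bigl(\E\int_0^{s\wedge\tau}|\nabla R(B_v)|^2\dd v\Bigr)^{1/2}+\tfrac12\sup|\Delta R|\le C\kappa\sqrt d .
\]
The Hilbert--Schmidt bounds are needed for both terms. By L\'evy's inequality,
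\[
D\,\P(\tau\le1)\le2D\,\P(|Z|\ge D/2)\le C\kappa .
\]
Taking $s=\lambda^2$ gives $\E\,\omega(\lambda Z)\le C\eps$. By Theorem \ref{theo:clt}, replacing $Z$ by $T_n$ costs at most $C\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Lemma \ref{lem:tail} gives the bound on $\P(\cE^c)$. By Lemma \ref{lem:loc}, on $\cE$ we have
\begin{equation}\label{eq:UT}
|U_n|\le\tfrac43|T_n|+C\kappa,\qquad|U_n-T_n|\le\omega(T_n)+C\kappa .
\end{equation}

\emph{Part (1)} follows from Lemma \ref{lem:loc}, the first inequality in \eqref{eq:UT} and Lemma \ref{lem:tail}.

\emph{Part (2)} follows from the second inequality and Lemma \ref{lem:ito}.

\emph{Part (3).} By Theorem \ref{theo:clt} and Kantorovich--Rubinstein duality, there is a coupling with
\begin{equation}\label{eq:TZ}
\E|T_n-Z|\le C\eps .
\end{equation}
Realize it on an extension of $\Omega$ and use part (2). Since $\P(\cE^c)\le C\kappa$, we also get $\mathsf d(U_n,Z)\le C\eps$. This last bound is trivial when $\eps>\eps_0$.

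\emph{Part (4).} By \eqref{eq:UT}, on $\cE$ we have
\[
\bigl||U_n|^2-|T_n|^2\bigr|\le(\omega(T_n)+C\kappa)(3|T_n|+C\kappa).
\]
On $\{|T_n|\le C_1\sqrt d\}$, the right side contributes at most $C\eps\sqrt d$ to the expectation, by Lemma \ref{lem:ito}. On the rest of $\cE$ it is at most $C\kappa|T_n|^3$, which contributes $O(\kappa)$ by Lemma \ref{lem:tail}. That lemma also gives $\E[|T_n|^2\1_{\cE^c}]\le C\kappa$.

Next, $\E|T_n|^2=d+O(\eps)$. Under $\mu$ this follows from Lemma \ref{lem:mart}. For $\nu$, apply \eqref{eq:numu} with $g=|\cdot|^2$; its right side is at most $C\zeta(\sqrt{nd}+\zeta)$. Altogether,
\[
\E\bigl[|U_n|^2\1_\cE\bigr]=d+O(\kappa d).
\]
Finally, the standardized Fisher information equals $-\int\nabla^2\Lambda(0)\dd\pi_0$. By Lemma \ref{lem:pert}(1), it is within $C\kappa^2$ of $I$ in operator norm.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Strong consistency follows from part (1) with $y=n^{1/4}$ and the Borel--Cantelli lemma. The rate follows from part (3), because $\|F_\theta\|_\rho$, $\Sigma$, $\Sigma^{-1}$ and $\zeta$ are bounded when $\theta$ ranges over a compact set.
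\end{proof}

For the lower bound we show that the likelihood function takes too few values for a better approximation. Discreteness is also the source of Zhai's lower bound for sums \cite{Zh}. The words used below form a synchronization code of the type introduced by Gilbert \cite{Gi}.

\begin{proof}[Proof of Theorem \ref{theo:lower}]
We return to the original coordinates and use the alphabet $\{0,1\}$. The measure $\P$ is fair coin tossing, and the hypothesis on $d$ forces $k\ge8$.

\emph{The family.} Let $j=\lceil\log_2k\rceil+1$. Consider the words $0^j1v1$ of length $k$ in which $v$ contains no run of $j$ zeros. Their number is at least
\[
2^{k-j-2}(1-k2^{-j})\ge2^k/(32k).
\]
Each ends in $1$ and contains $0^j$ only at its start. So two distinct occurrences of such words never overlap. Choose $d$ of them, $w_1,\dots,w_d$, and put $f_i=\1_{[w_i]}$.

With $\1=(1,\dots,1)$, summing the covariances gives
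\[
\Sigma=2^{-k}I-(2k-1)4^{-k}\,\1\otimes\1,\qquad\text{so}\qquad2^{-k-1}I\le\Sigma\le2^{-k}I .
\]
In particular, the $f_i$ are independent as cohomology classes. We have $H\le C2^{k/2}\rho^{-k}$, so $K\le Ck$. At most $C$ occurrences begin in any $K$ consecutive positions, and $K2^{-k}\sqrt d\le C$. Hence $\zeta\le C2^{k/2}$. Evaluating $f^\circ$ on $[w_1]$ gives $\zeta\ge c2^{k/2}$.

\emph{A sufficient statistic.} For a word $x$ of length $n$, let $N(x)\in\mathbb Z^d$ count the occurrences of $w_1,\dots,w_d$ in $x$. Let $x^+$ be the longest suffix of $x$ that is a proper prefix of some $w_i$. Let $x^-$ be the longest prefix of $x$ that is a proper suffix of some $w_i$.

For a word $y$ of length $l$ and $y'\in\Omega$, the sum $S_{l+n}f(yxy')$ depends on $x$ only through $(N(x),x^-,x^+)$. Moreover,
\[
\nu_t([yx])=\int\e^{\langle t,S_{l+n}f(yxy')\rangle-(l+n)p(t)}\dd\nu_t(y'),\qquad
\mu_t([x])=\lim_{l\to\infty}\sum_{|y|=l}\nu_t([yx]).
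\]
So both likelihood functions, and hence $U_n$, are determined by this triple.

\emph{Counting its values.} Put $\alpha=\sqrt{n2^{-k}}\ge1$. Each count has variance at most $\alpha^2$, so
\[
\P\bigl(|N-\E N|\le2\alpha\sqrt d\bigr)\ge\tfrac34 .
\]
A ball of radius $r\sqrt d$ in $\R^d$ has volume at most $(5r)^d$. Comparing with unit cubes, we see that the ball above contains at most $(15\alpha)^d$ integer points.

Choose $l$ with $16d\le2^l<32d$. The probability that $x^+$ has length at least $l$ is at most $\sum_{i\ge l}d2^{-i}\le\frac18$. The same holds for $x^-$. Therefore, with probability at least $\frac12$, the vector $U_n$ lies in a deterministic set $\mathcal S$ with
\[
\#\mathcal S\le(32d)^2(15\alpha)^d\le(C\alpha)^d .
\]
The density of $Z$ is bounded by $1$. So for a small absolute constant $\eta>0$,
\[
\P\bigl(\operatorname{dist}(Z,\mathcal S)\le\eta\sqrt d/\alpha\bigr)\le(5C\eta)^d\le\tfrac14 .
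\]
In every coupling we thus have $|U_n-Z|>\eta\sqrt d/\alpha\ge c\zeta\sqrt{d/n}$ with probability at least $\frac14$.
\end{proof}

\section{Likelihood ratio tests}\label{sec:5}

For a hypothesis $\Theta_0\subset\R^d$ put
\[
\mathrm{LR}_n(\Theta_0)=2\log\frac{\sup_{t\in\R^d}\pi_t([\X_n])}{\sup_{t\in\Theta_0}\pi_t([\X_n])}.
\]
Section 5 of \cite{DKLL} considers simple hypotheses and the hypothesis that one coefficient vanishes. The critical values given there rest on the non-Gaussian limit. They should be replaced by $\chi^2$ quantiles, which remain valid in growing dimension.

\begin{theorem}\label{theo:wilks}
Assume $\|F_\theta\|_\rho\le b$.
\begin{enumerate}
\item We have $\sup_y\bigl|\P(\mathrm{LR}_n(\{\theta\})\le y)-\P(\chi^2_d\le y)\bigr|\le C\sqrt\eps$.
\item Consider a sequence of models with $\eps\to0$, and affine subspaces $\Theta_0\ni\theta$ of fixed codimension $j$. Then $\mathrm{LR}_n(\Theta_0)$ converges in law to $\chi^2_j$.
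\end{enumerate}
\end{theorem}

\begin{proof}
We use standardized coordinates and may assume $\eps\le\eps_0$.

(1) On the ball of radius $D/2$, the Legendre transform $q^*$ of $q$ has gradient $V$, and $q^*(0)=0$. Hence
\[
\bigl|2q^*(y)-|y|^2\bigr|\le2|y|\int_0^1\omega(\lambda y)\dd\lambda .
\]
On $\cE$, Lemma \ref{lem:pert}(1) at the points $U_n$ and $V(T_n)$ gives
\[
\Lambda(U_n)=q^*(T_n)+O(\kappa|T_n|+\kappa^2).
\]
Treating the cases $|T_n|\le\kappa$ and $|T_n|>\kappa$ separately, we obtain
\[
\Bigl|\sqrt{\mathrm{LR}_n(\{\theta\})}-|T_n|\Bigr|\le2\int_0^1\omega(\lambda T_n)\dd\lambda+C\kappa\qquad\text{on }\cE .
\]
By Lemma \ref{lem:ito} and \eqref{eq:TZ}, the square root is within $\sqrt\eps$ of $|Z|$ except on an event of probability at most $C\sqrt\eps$. The density of $|Z|$ is bounded uniformly in $d$, and (1) follows.

(2) Let $\Pi$ be the orthogonal projection onto the linear subspace $\Theta_0$. The standardized potentials of the submodel are $\Pi f^\circ$, so its size is at most $\zeta$. By Theorem \ref{theo:main}(2), its standardized estimator is $U_n^0=\Pi T_n+o_\P(1)$. With \eqref{eq:TZ} this gives
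\[
U_n-U_n^0=(I-\Pi)Z+o_\P(1).
\]
Both estimators are $O_\P(\sqrt d)$, so $\nabla^2\Lambda=-I+O_\P(\eps)$ in operator norm on the segment between them. On $\cE$ we have $\nabla\Lambda(U_n)=0$. Taylor's formula now yields $\mathrm{LR}_n(\Theta_0)=|U_n-U_n^0|^2(1+o_\P(1))$.
\end{proof}

By part (1), the set of $t$ for which $\mathrm{LR}_n(\{t\})$ does not exceed a $\chi^2_d$ quantile is a confidence region with coverage error at most $C\sqrt\eps$. No estimate of $\Sigma$ is needed to construct it.

\section{Applications}\label{sec:6}

\begin{example}[Markov chains of growing order]
Let the true potential depend on $x_0,\dots,x_k$, where $k\ge1$, and have norm at most $b$. Take $\pi_t=\mu_t$. Let $f_1,\dots,f_d$ be a basis of the functions $g$ of $x_0,\dots,x_k$ with $\cP g=0$. By the construction in Lemma \ref{lem:mart}, every function of these coordinates differs from such a $g$ by a coboundary and a constant. So $(\mu_t)$ is the family of all stationary Markov chains of order $k$ with support $\Omega$.

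The components of $f^\circ$ are orthonormal in $L^2(\mu_\theta)$. Bessel's inequality therefore gives $|f^\circ|^2\le1/\mu_*$, where $\mu_*$ is the smallest measure of a cylinder of length $k+1$. Since $\mu_*\ge\e^{-Ck}$, we have $K\le Ck$, and hence
\[
\mathsf d(U_n,Z)\le Ck\sqrt{\frac d{n\mu_*}} .
\]

For the measure of maximal entropy, with entropy $h_{\rm top}$, we have $d\le C\e^{kh_{\rm top}}$ and $\mu_*\ge c\,\e^{-kh_{\rm top}}$. The bound becomes $Ck\,\e^{kh_{\rm top}}/\sqrt n$. For any fixed $\delta>0$, joint normality of all the parameters and the tests of Section \ref{sec:5} thus hold for orders
\[
k\le\Bigl(\frac12-\delta\Bigr)\frac{\log n}{h_{\rm top}} .
\]
\end{example}

\begin{example}[Spin interactions]
Let $\Omega=\{-1,1\}^{\mathbb N_0}$ and $f_0=0$. Choose distinct sets $A_1,\dots,A_d\subset\{0,\dots,k\}$, each containing $0$, where $k\ge1$. Put
\[
f_i(x)=\prod_{j\in A_i}x_j .
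\]
At $\theta=0$ the functions $f_i\circ\sigma^j$ are orthonormal, so $\Sigma=I$ and $|f^\circ|=\sqrt d$. Since $d\le2^k$, we have $K\le Ck$ and $\zeta\le Ck\sqrt d$. Therefore
\[
\mathsf d(\sqrt n\,\hat\theta_n,Z)\le\frac{Ckd}{\sqrt n}.
\]
The $\chi^2_d$ likelihood ratio test of fair coin tossing against any $d$ interactions of range $k$ has the correct asymptotic level whenever $kd=o(\sqrt n)$. For ranges $k=O(\log d)$, this is Portnoy's condition $d^2/n\to0$ for independent samples, up to a logarithmic factor.
\end{example}

\begin{thebibliography}{99}

\bibitem{AG} A. Anastasiou and R. E. Gaunt, Wasserstein distance error bounds for the multivariate normal approximation of the maximum likelihood estimator, \emph{Electron. J. Stat.} 15 (2021), 5758--5810.

\bibitem{Bon} T. Bonis, Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem, \emph{Probab. Theory Related Fields} 178 (2020), 827--860.

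\bibitem{Bow} R. Bowen, \emph{Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms}, Lecture Notes in Math. 470, Springer, 1975.

\bibitem{DKLL} M. Denker, M. Kesseb\"ohmer, A. O. Lopes and S. R. C. Lopes, Parametrized families of Gibbs measures and their statistical inference, arXiv:2408.01104 (2024).

\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, \emph{Ann. Probab.} 48 (2020), 2494--2524.

\bibitem{Gi} E. N. Gilbert, Synchronization of binary messages, \emph{IRE Trans. Inform. Theory} 6 (1960), 470--477.

\bibitem{Go} M. I. Gordin, The central limit theorem for stationary processes, \emph{Dokl. Akad. Nauk SSSR} 188 (1969), 739--741.

\bibitem{HLP} L. Herv\'e, J. Ledoux and V. Patilea, A uniform Berry--Esseen theorem on $M$-estimators for geometrically ergodic Markov chains, \emph{Bernoulli} 18 (2012), 703--734.

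\bibitem{Ji} C. Ji, Estimating functionals of one-dimensional Gibbs states, \emph{Probab. Theory Related Fields} 82 (1989), 155--175.

\bibitem{LLV} A. Laddha, Y. T. Lee and S. Vempala, Strong self-concordance and sampling, \emph{Proc. 52nd ACM Symposium on Theory of Computing} (2020), 1212--1222.

\bibitem{MMN} K. McGoff, S. Mukherjee and A. Nobel, Gibbs posterior convergence and the thermodynamic formalism, \emph{Ann. Appl. Probab.} 32 (2022), 461--496.

\bibitem{MMNP} K. McGoff, S. Mukherjee, A. Nobel and N. Pillai, Consistency of maximum likelihood estimation for some dynamical systems, \emph{Ann. Statist.} 43 (2015), 1--29.

\bibitem{PP} W. Parry and M. Pollicott, \emph{Zeta Functions and the Periodic Orbit Structure of Hyperbolic Dynamics}, Ast\'erisque 187--188, 1990.

\bibitem{Pe} F. P\`ene, Rate of convergence in the multidimensional central limit theorem for stationary processes. Application to the Knudsen gas and to the Sinai billiard, \emph{Ann. Appl. Probab.} 15 (2005), 2331--2392.

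\bibitem{Po} S. Portnoy, Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity, \emph{Ann. Statist.} 16 (1988), 356--366.

\bibitem{Sp} V. Spokoiny, Parametric estimation. Finite sample theory, \emph{Ann. Statist.} 40 (2012), 2877--2909.

\bibitem{St} L. Stoyanov, On Gibbs measures and spectra of Ruelle transfer operators, \emph{Canad. Math. Bull.} 60 (2017), 411--421.

\bibitem{Zh} A. Zhai, A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate, \emph{Probab. Theory Related Fields} 170 (2018), 821--845.

\end{thebibliography}

\end{document}
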